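# The Quantization of Causal Strength along Long Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary variables, the difference measure of causal strength multiplies along a causal chain. This paper asks what replaces that law when the variables may have any finite number of values. There are three main results. (1) Every continuous measure on which no chain is stronger than its weakest link is quantized. Between a fixed cause and effect, a long chain of links uniformly weaker than perfect control over $k+1$ values retains, in the limit, at most the strength of perfect control over $k$ values. (2) Let causal specificity be measured by channel capacity. If each of $n$ links has specificity at most $\log(k+\theta)$, with $k$ a positive integer and $0<\theta<1$, then the largest possible specificity of the chain is $\log k+\Theta(p^n)$, where $p(1-p)^{(1-p)/p}=\theta$. (3) In layered networks of fixed width, with a bound on the specificity of each mechanism, the largest long-run specificity is the logarithm of a box-packing number. None of the bounds depends on how many values the mediators have.

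## 1 Introduction

Causes usually reach their effects through intermediaries. A gene acts through a sequence of molecular steps, and an instruction through a sequence of people. Since Good (1961), theories of causal strength have tried to say how the strength of such a chain depends on the strengths of its links.

Sprenger (2016, 2018) gives an answer for propositional variables. He observes that a chain should be no stronger than its weakest link, and that several weak links should make it weaker still. He sharpens these ideas into the requirement that strengths multiply, and uses it to characterize the difference measure of Eells (1991),
$$\eta_d(C,E)=p(E|do(C))-p(E|do(\neg C)).$$
Three of the questions left open in Sprenger (2016, §4) concern the reach of this theory. What happens when variables have many values? How do several paths combine? And how is strength related to *causal specificity*, the fine-grained control that matters in biology (Woodward, 2010) and is measured by mutual information (Korb et al., 2011; Griffiths et al., 2015)?

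I show that for long chains these questions have a common answer. The control exerted by a cause has a whole part, which can be passed on indefinitely, and a fractional part, which cannot. Links that carry 2 bits can deliver 2 bits over any distance. Links that carry 1.5 bits can deliver only 1 bit in the long run, however the mediators are designed. It is the fractional part that obeys a product law.

The closest earlier work is in probability and information theory. The contraction bounds of Dobrushin (1956) and Cohen et al. (1993), and their extensions to networks (Evans and Schulman, 1999; Polyanskiy and Wu, 2017), describe the decay of influence *to zero*. This is the case $k=1$ below. For Markov chains with a bounded number of states, the emergence of finitely many persistent classes goes back to Blackwell (1945); see Sonin (2008). Silverman (1955) compared cascades of binary channels of equal capacity. Niesen et al. (2007) consider copies of one fixed finite channel, with processing between the copies. They show that a zero-error code is optimal in the limit, and that convergence is exponential when the same processing is used throughout. In the present paper the links are unknown, may all differ, and may have more and more values as the chain grows. Only their strengths are given. For specificity, this information determines the optimal convergence up to a constant factor.

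Section 2 sets up the framework and shows that long chains behave as if they had a small mediator. Section 3 states the three quantization theorems, and Section 4 discusses them. All proofs are in the appendix.

## 2 The Basic Conditions and the Mediator Theorem

Variables have finitely many values, with no bound on their number. The *mechanism* from $C$ to $E$ is the stochastic matrix
$$K(x,y)=p(E=y\,|\,do(C=x)).$$
I write $K_x$ for its rows and $K(x,B)$ for the probability of a set $B$. For vectors, $|R|$ is the sum of the absolute values of the entries. Maxima, minima and inequalities between vectors are taken entrywise. Logarithms are natural.

A *chain* is a causal Bayesian network $X_0\to X_1\to\dots\to X_n$ with no further arrows. If its links are $K_1,\dots,K_n$, then the mechanism from $X_0$ to $X_n$ is the product $K_1\cdots K_n$. The $k\times k$ identity matrix $I_k$ represents perfect control over $k$ values.

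A *measure of causal strength* assigns a real number $\eta(K)$ to every mechanism. It thus ignores the base rate of the cause. Since categorical variables have no preferred direction, it measures magnitude only. I use two conditions, both adapted from Sprenger (2016).

**Continuity** For fixed $C$ and $E$, $\eta(K)$ is a continuous function of the entries of $K$.

**Weakest Link** $\eta(KL)\le\min\{\eta(K),\eta(L)\}$.

One measure that satisfies both is *specificity*,
$$S(K)=\max I(C;E),$$
the mutual information maximized over all distributions of interventions on $C$. This is the Shannon capacity of $K$, and $S(I_k)=\log k$.

Further examples extend the difference measure. Choose $k+1$ interventions and assign each its own target among the values of the effect. Define the *strength of order $k$* as
$$\eta_k(K)=\max\Big\{0,\ \max\sum_{j=0}^kK(x_j,B_j)-k\Big\}.\tag{1}$$
The inner maximum is over values $x_0,\dots,x_k$ of $C$ and partitions $B_0,\dots,B_k$ of the values of $E$. Repetitions and empty cells are allowed. Then $\eta_0=1$, and $\eta_1$ is Dobrushin's coefficient, which equals $|\eta_d|$ for binary variables. We have $\eta_k(K)=1$ exactly when some $k+1$ interventions have perfectly distinguishable effects.

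For given $x_j$, the best partition in (1) yields the sum $|\max_jK_{x_j}|$. This is the max-Doeblin coefficient of these rows (Makur and Singh, 2024). By convexity,
$$\big|\max_jR_jK\big|\le k+\eta_k(K)\quad\text{for all distributions }R_0,\dots,R_k.\tag{2}$$

The following mechanism will be extremal throughout. Let $Z_{k,p}$ act on the values $0,1,\dots,k$. It copies $1,\dots,k$ without error. It preserves the value $0$ with probability $p$ and otherwise turns it into $1$. Clearly $\eta_k(Z_{k,p})=p$ and $Z_{k,p}Z_{k,q}=Z_{k,pq}$. So the next inequality is sharp.

**Theorem 1** *For every $k\ge1$ and all composable mechanisms, $\eta_k(KL)\le\eta_k(K)\,\eta_k(L)$.*

Call a mechanism *$k$-mediated* if it is a product $UU'$ through a variable with at most $k$ values. Two mechanisms are *within $\varepsilon$* if $|K_x-L_x|\le\varepsilon$ for all $x$.

A single link with $\eta_k=0$ can be far from $k$-mediated. For instance, a link that copies one of a million values with probability $1/2$, and otherwise outputs a blank, has $\eta_2=0$. Long chains are different.

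**Theorem 2 (Mediator Theorem)** *For every $k\ge1$ and $\varepsilon>0$ there is a number $N$ such that every chain with*
$$\sum_{t=1}^n\big(1-\eta_k(K_t)\big)\ge N$$
*has a product within $\varepsilon$ of a $k$-mediated mechanism. For fixed $k$ and $\varepsilon\to0$, one can take $N=O(\varepsilon^{1-k}\log^k(1/\varepsilon))$.*

For $k=1$ this is the familiar loss of memory in Markov chains. For $k=2$ it says that a long chain whose links stay away from perfect control over three values acts, approximately, through one binary mediator. That mediator need not be a variable of the original model.

## 3 The Quantization Theorems

Let $\eta$ satisfy Weakest Link and put $s_k=\eta(I_k)$. Since $I_k$ factors through $I_{k+1}$, we have $s_1\le s_2\le\cdots$.

**Theorem 3** *Let $\eta$ satisfy Continuity and Weakest Link, and let $s_k\le s<s_{k+1}$. Fix variables $C$ and $E$ with at least $k$ values each. Consider all chains of $n$ links from $C$ to $E$, with mediators of any finite size, in which every link has strength at most $s$. The supremum of their strengths tends to $s_k$ as $n\to\infty$.*

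So the idea that weak links make a chain weaker still does not have to be postulated for long chains. It follows from the other two conditions at every level strictly between two consecutive $s_k$. At the levels $s_k$ it fails.

Theorem 3 gives no rate, since $\eta$ can be rescaled at will. For specificity the rate can be found exactly. Put
$$f(p)=p\,(1-p)^{(1-p)/p},\qquad f(0)=0,\quad f(1)=1.$$
This is an increasing bijection of $[0,1]$. The standard formulas for the capacity of a Z-channel and of a sum of channels give
$$S(Z_{k,p})=\log\big(k+f(p)\big).$$
The following theorem is the main result of the paper.

**Theorem 4 (Product Law for Specificity)** *Fix an integer $k\ge1$ and numbers $0<a\le b<1$ and $c>0$. There is a constant $A=A(k,a,b,c)$ with the following property. Let $p_1,\dots,p_n\in[a,b]$. Suppose that $S(K_n)\le c$ and that each link $K_t$ of a chain satisfies at least one of*
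$$\text{(i)}\ \ \eta_k(K_t)\le p_t,\qquad\qquad\text{(ii)}\ \ S(K_t)\le\log\big(k+f(p_t)\big).$$
*Then*
$$S(K_1\cdots K_n)\le\log k+A\,p_1\cdots p_n.$$
*The links $K_t=Z_{k,p_t}$ satisfy both (i) and (ii), and their product has specificity at least $\log k+p_1\cdots p_n/(e(k+1))$.*

Case (i) connects the two research programs: the specificity of a chain in excess of $\log k$ is controlled by a product of difference-making strengths. Some bound such as $S(K_n)\le c$ is needed here, as copy-or-blank links with very many values show.

In case (ii) that bound is automatic, with $c=\log(k+1)$. Hence, if every link has specificity at most $\log(k+\theta)$ with $0<\theta<1$, the supremum of the specificity of an $n$-link chain is
$$\log k+\Theta(p^n),\qquad f(p)=\theta,$$
with constants that depend only on $k$ and $\theta$. Table 1 gives examples.

| Bound on each link (bits) | Long-run optimum (bits) | Decay factor $p$ of the excess |
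|---|---|---|
| 0.5 | 0 | 0.70 |
| 1.5 | 1 | 0.96 |
| 2 | 2 | no excess |
| 2.5 | $\log_25\approx2.32$ | 0.88 |

Table 1: The specificity that a long chain can sustain. Decay factors are rounded.

Theorem 4 also holds for real-valued and other measurable variables. There, $S$ and $\eta_k$ are understood as suprema over finite sets of interventions and finite partitions of the effect.

Finally, consider several paths that may interact. A *layered network of width $w$* consists of a cause $X_0$ and layers $X_1,\dots,X_n$ of $w$ variables each. The variables of a layer have all their parents in the preceding layer and are independent given that layer. The network has *type* $(v_1,\dots,v_w)$, with real $v_i\ge1$, if the mechanism from each layer to the $i$-th variable of the next has specificity at most $\log v_i$.

Let $M(v_1,\dots,v_w)$ be the largest number of pairwise disjoint boxes $A_1\times\dots\times A_w$ in $[0,1]^w$ whose sides $A_i$ are measurable sets of measure at least $1/v_i$.

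**Theorem 5** *Fix a type $(v_1,\dots,v_w)$ and let $M=M(v_1,\dots,v_w)$. There are $A$ and $\rho<1$, depending only on the type, such that the supremum of the specificity of $X_0$ for $X_n$, over all layered networks of this type, lies between $\log M$ and $\log M+A\rho^n$. For width two,*
$$M(v_1,v_2)=\min\big\{\big\lfloor v_1\lfloor v_2\rfloor\big\rfloor,\ \big\lfloor v_2\lfloor v_1\rfloor\big\rfloor\big\}.\tag{3}$$

The numbers $M$ are a reformulation of the fractional Ramsey numbers of Jacobson et al. (1997), who solved the two-color case. I include a short proof of (3) for completeness. The new claim is that these numbers govern long causal networks.

For example, a path whose links have specificity $\log2.5$ sustains two values. Two such paths together sustain five, by the pentagon code of Shannon (1956), and Theorem 5 shows that no design does better in the long run. By contrast, a second path with less than one bit per link adds nothing: if $v_1<2$, then $M(v_1,v_2)=\lfloor v_2\rfloor$.

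## 4 Discussion

Measures of causal strength disagree about many comparisons. Theorem 3 shows that those satisfying Continuity and Weakest Link agree about what a long chain can preserve, namely perfect control over a whole number of values. A binary variable only explores the interval between one value and two. This is why decay to zero looks like the general rule in the propositional theory. Theorem 4 shows that specificity repeats the same multiplicative pattern between any two consecutive whole numbers.

The results also give a precise form to the idea that specific influence over many steps has to be digital. No discrete code is assumed. Yet the first step in the proof of Theorem 4 shows that a long chain which meets its hypotheses and retains more than $\log k$ must have $k$ almost perfectly distinguishable responses. All its other responses are close to mixtures of these.

Two restrictions matter. First, the links are assessed by what interventions *could* transmit. A bound on the information that actually flows gives no quantization, since one can copy a biased coin forever. Second, the disturbances at different links are independent. Hidden common causes and arrows that skip layers are not covered.

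Several questions remain. I have not determined the best constant in Theorem 4, and I do not know whether the chains $Z_{k,p_t}$ are exactly optimal in case (ii). I do not claim that the bound on $N$ in Theorem 2 is optimal. For networks, Theorem 5 identifies the limit but not the best decay factor.

## Proofs of the Theorems

### Proof of Theorem 1

Fix $x_0,\dots,x_k$ and a partition $B_0,\dots,B_k$. Put $P_j=K_{x_j}$, $g_j(y)=L(y,B_j)$, $P^*=\max_jP_j$ and $\alpha=|P^*|-k\le\eta_k(K)$. We must bound
$$\Sigma=\sum_y\sum_jP_j(y)g_j(y).$$
Since $\sum_jg_j=1$, we have $\Sigma\le|P^*|$. So we may assume $\alpha>0$.

Let $D_j=P^*-\max_{i\ne j}P_i$. Then $|D_j|\ge\alpha$, and at each $y$ at most one $D_j(y)$ is nonzero. Hence, entrywise,
$$\sum_jP_jg_j\le P^*-\sum_jD_j(1-g_j).$$
By (1), $\sum_j(1-\max_yg_j(y))\ge1-\eta_k(L)$. Summing over $y$ gives
$$\Sigma\le k+\alpha-\alpha\big(1-\eta_k(L)\big)=k+\alpha\,\eta_k(L).\qquad\square$$

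### Proof of Theorem 2 (Mediator Theorem)

If a consecutive part of a chain is within $\varepsilon$ of a $k$-mediated mechanism, so is the whole chain. Group the links into consecutive blocks on which $\sum(1-\eta_k(K_t))$ lies in $[1,2)$. This yields at least $(N-1)/2$ blocks, and by Theorem 1 each has $\eta_k\le1/e\le1/2$. So it suffices to find $n_k$ such that the conclusion holds for any $n_k$ links with $\eta_k\le1/2$. Assume $\varepsilon\le1$ and put $\gamma=\varepsilon/8$.

*First, determinants decay.* For any $k+1$ rows of $K$, add the absolute values of all $(k+1)\times(k+1)$ minors in these rows. Let $\tau(K)$ be the largest such sum, or $0$ if there are no such minors. The Cauchy–Binet formula gives $\tau(KL)\le\tau(K)\tau(L)$.

If $\eta_k(K)\le1/2$, then any $k+1$ rows $P_j$ satisfy
$$\sum_{i<j}|\min(P_i,P_j)|\ge k+1-|\max_jP_j|\ge\tfrac12.$$
So two of them have a common part $O=\min(P_i,P_j)$ of mass $\omega\ge1/(k(k+1))$. Write both rows as $O$ plus a remainder and expand the minors. The term with $O$ in both rows vanishes. For nonnegative rows, the sum of the absolute minors is at most the product of the row masses. Hence the other terms contribute at most $1-\omega^2$.

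Consequently there is an $L_k=O(\log(1/\varepsilon))$ such that every product $P$ of $L_k$ such links satisfies $2^{k+1}\tau(P)\le\varepsilon/2$. Call such a product a *segment*.

*Second, a segment with $\eta_{k-1}(P)\ge1-\gamma$ is within $\varepsilon$ of a $k$-mediated mechanism.* Choose $x_1,\dots,x_k$ and a partition $B_1,\dots,B_k$ such that the stochastic matrix $G_{ij}=P(x_i,B_j)$ has trace at least $k-\gamma$. In the maximum row-sum norm, $\|I-G\|\le2\gamma\le1/2$. Therefore $|\det G|\ge2^{-k}$ and $\|I-G^{-1}\|\le4\gamma$.

Given $x$, put $u_j=P(x,B_j)$ and $\lambda=uG^{-1}$, so that $|u-\lambda|\le4\gamma$. For each $y$,
$$\det\begin{pmatrix}G&(P(x_i,y))_i\\u&P(x,y)\end{pmatrix}=\det G\cdot\Big(P(x,y)-\sum_i\lambda_iP(x_i,y)\Big).$$
Expand the first $k$ columns as sums over the sets $B_j$, take absolute values, and sum over $y$. Each minor of $P$ in the rows $x_1,\dots,x_k,x$ occurs at most twice. Thus $|P_x-\sum_i\lambda_iP_{x_i}|\le2^{k+1}\tau(P)$, and so
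$$\Big|P_x-\sum_iP(x,B_i)\,P_{x_i}\Big|\le\frac\varepsilon2+4\gamma=\varepsilon.$$
This is the required factorization.

*Third, induct on $k$.* Since $\eta_0=1$, we can take $n_1=L_1$. For $k>1$, take $n_k=L_k\lceil1/\gamma\rceil n_{k-1}$ and cut the chain into segments. If some segment has $\eta_{k-1}\ge1-\gamma$, we are done. Otherwise, by Theorem 1, every run of $\lceil1/\gamma\rceil$ segments has $\eta_{k-1}\le1/2$. The induction hypothesis then applies to $n_{k-1}$ such runs. The recursion gives the stated order of $N$. $\square$

### Proof of Theorem 3

By Continuity at $I_{k+1}$, there is a $\theta\in(0,1)$ such that every $(k+1)\times(k+1)$ mechanism with trace above $k+\theta$ has strength above $s$. If $\eta_k(K)>\theta$, then some matrix $(K(x_i,B_j))_{ij}$ has such a trace. This matrix has the form $UKU'$, so Weakest Link gives $\eta(K)>s$. Hence all admissible links satisfy $\eta_k\le\theta$.

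By Theorem 2, the product of $n$ admissible links is within $o(1)$ of some $UI_kU'$, uniformly over chains. Weakest Link gives $\eta(UI_kU')\le s_k$. The mechanisms from $C$ to $E$ form a compact set, on which $\eta$ is uniformly continuous. So the supremum is at most $s_k+o(1)$.

Conversely, let $n\ge2$. Map $C$ onto $k$ values, copy these along the chain, and map them injectively into $E$. Each link factors through $I_k$ and is therefore admissible. Since $I_k$ in turn factors through the product, the product has strength at least $s_k$. $\square$

### Proof of Theorem 4 (Product Law for Specificity)

For nonnegative vectors, write
$$D(P\|\mu)=\sum_yP(y)\log\frac{P(y)}{\mu(y)},\qquad\Delta(P,Q)=\sum_y\phi\big(P(y),Q(y)\big),$$
where $\phi(u,v)=(u-v)^2/(u+v)$ and $\phi(0,0)=0$. The letter $A$ denotes constants that depend only on $k,a,b,c$ and may change from line to line. I use four facts. For the first two, see Gallager (1968, ch. 4).

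**Fact 1** There is a distribution $Q$ with $D(K_x\|Q)\le S(K)$ for all $x$. For every nonzero $\mu\ge0$, we have $S(K)\le\log|\mu|+\max_xD(K_x\|\mu)$.

**Fact 2** Let $J$ have at most $k+1$ values. If $J$ can be guessed from $Y$, possibly with randomization, with error probability at most $\varepsilon$, then $H(J|Y)\le A\sqrt\varepsilon$ by Fano's inequality. Conversely, the best guess errs with probability at most $H(J|Y)$, since $1-u\le-\log u$.

**Fact 3** The function $\phi$ is convex and homogeneous of degree one, so applying a mechanism does not increase $\Delta$. Its partial derivatives lie in $[-3,1]$. If $u\ge2v$, then $u\le6\phi(u,v)$. For distributions, $|P-Q|^2\le2\Delta(P,Q)\le4$.

**Fact 4** $f(p)\ge p/e$, and $f'(p)=-f(p)\log(1-p)/p^2\ge1/e$.

The lower bound in the theorem follows from Fact 4, since the product of the $Z_{k,p_t}$ is $Z_{k,p_1\cdots p_n}$. The upper bound starts from a contraction lemma. Its first case is classical (Cohen et al., 1993), and the reduction to two inputs is the argument of Ordentlich and Polyanskiy (2022).

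**Lemma** *Let $0\le p\le1$. If $\eta_1(K)\le p$ or $S(K)\le\log(1+f(p))$, then $\Delta(PK,QK)\le p\,\Delta(P,Q)$ for all distributions $P,Q$.*

*Proof.* Consider weight vectors $\omega\ge0$ on the support of $P+Q$ with $|\omega P|=|\omega Q|=1$, where the products are entrywise. They form a polytope that contains $\omega\equiv1$ and whose vertices have at most two nonzero entries. The function $\Delta((\omega P)K,(\omega Q)K)$ is convex in $\omega$, and $\Delta(\omega P,\omega Q)$ is linear. So we may assume that $K$ has just two rows $F_0\ne F_1$, and that $P\ne Q$.

Write $\bar\alpha=1-\alpha$, $F_\alpha=\bar\alpha F_0+\alpha F_1$ and $\Phi(\alpha)=\sum(F_1-F_0)^2/F_\alpha$. If $(P+Q)/2=(\bar\beta,\beta)$, direct calculation gives
$$\frac{\Delta(PK,QK)}{\Delta(P,Q)}=\beta\bar\beta\,\Phi(\beta)=1-\sum\frac{F_0F_1}{F_\beta}.\tag{4}$$
Since $F_0F_1/F_\beta\ge\min(F_0,F_1)$, this is at most $\eta_1(K)$. That settles the first case.

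For the second case, we first reduce to two outputs. The function $g=(F_1-F_0)/(\Phi(\beta)F_\beta)$ has means under $F_1$ and $F_0$ that differ by $1$. By Cauchy–Schwarz, $\Phi(\alpha)\ge1/\mathrm{Var}_{F_\alpha}(g)$ for $0<\alpha<1$, with equality at $\beta$. This variance is a quadratic in $\alpha$ with leading coefficient $-1$. It therefore equals $(\alpha-r_0)(r_1-\alpha)$ with $r_0\le0$ and $r_1\ge1$.

Let $K^*$ be the binary mechanism with success probabilities $q_i=(i-r_0)/(r_1-r_0)$ for $i=0,1$. Its function $\Phi^*$ is exactly $1/((\alpha-r_0)(r_1-\alpha))$. Mutual information, as a function of the input probability $\alpha$, vanishes at $0$ and $1$ and has second derivative $-\Phi$. Hence $\Phi\ge\Phi^*$ implies $S(K)\ge S(K^*)$, while (4) has the same value for both mechanisms.

Write $q_0=\sin^2\theta$ and $q_1=\sin^2(\theta+\psi)$ with $0\le\theta<\theta+\psi\le\pi/2$. Applying Cauchy–Schwarz to the last sum in (4) for $K^*$ shows that (4) is at most
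$$1-\big(\sqrt{q_0q_1}+\sqrt{\bar q_0\bar q_1}\big)^2=\sin^2\psi.$$
It remains to show that, for fixed $\psi$, the specificity is smallest at $\theta=0$. Its value there is $\log(1+f(\sin^2\psi))$, so this will give $\sin^2\psi\le p$.

By symmetry, assume $q_0+q_1\le1$, and let $\theta>0$. Let $\alpha$ be the optimal input probability and $q=\bar\alpha q_0+\alpha q_1$. Denote the log-odds of $q_0,q,q_1$ by $\ell_0,\ell,\ell_1$, and put $u=\ell-\ell_0$ and $v=\ell_1-\ell$. By the envelope theorem,
$$\frac{dS(K^*)}{d\theta}=2\alpha v\sqrt{q_1\bar q_1}-2\bar\alpha u\sqrt{q_0\bar q_0}.$$
Substitute $\alpha=(q-q_0)/(q_1-q_0)$ and $q-q_i=2\sqrt{q\bar qq_i\bar q_i}\,\sinh((\ell-\ell_i)/2)$. The derivative becomes a positive multiple of $v\sinh(u/2)-u\sinh(v/2)$. This is nonnegative if $u\ge v$.

Optimality of $\alpha$ says that $\ell$ is the average of the log-odds over $[q_0,q_1]$. Equivalently, $\ell$ is the mean of the logistic distribution conditioned on $[\ell_0,\ell_1]$. The logistic density is even and decreases away from zero. The midpoint of this interval is at most zero, because $q_0+q_1\le1$. So the mean is at least the midpoint, that is, $u\ge v$. Continuity at $\theta=0$ completes the proof. $\square$

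We now prove the upper bound in five steps. We may assume $S(K_1\cdots K_n)>\log k$. We may also assume that $n$ is large, because the specificity is at most $c$ and $p_1\cdots p_n\ge a^n$. The symbol $o(1)$ refers to $n\to\infty$, uniformly over the chains under consideration. Let $P_{x,t}$ be row $x$ of $K_1\cdots K_t$, and let $P_x=P_{x,n}$.

**Step 1: The chain has $k$ nearly distinguishable responses.** Fact 2, applied to a uniform choice among the $x_j$ in (1), gives $S(K)\ge\log(k+1)-A\sqrt{1-\eta_k(K)}$ whenever $\eta_k(K)>0$. Since $f(b)<1$, there is a constant $\kappa\in(0,1/2)$ such that $\eta_k(K_t)\le1-2\kappa$ for all $t$, under either (i) or (ii).

By Theorem 2, $K_1\cdots K_{n-1}$ is within $o(1)$ of a product $UU'$ through a $k$-valued variable $J$. Give $X_0$ a distribution that attains the specificity of the chain. Let $X_0\to J\to X'_{n-1}\to X'_n$ have links $U,U',K_n$. Couple this chain with the original one so that the event $F=\{X_{n-1}\ne X'_{n-1}\}$ has probability $o(1)$. Off $F$ use the same final value, and on $F$ draw the two final values independently. Then
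$$I(X_0;X_n)\le I(X_0;X'_n)+H(1_F)+c\Pr(F)=I(X_0;X'_n)+o(1).$$
So both $I(X_0;J)$ and $I(J;X'_n)$ are at least $\log k-o(1)$. Hence $J$ is nearly uniform, and $H(J|X_0)$ and $H(J|X'_n)$ are $o(1)$.

It follows that there are values $x_j^\circ$ with $U(x_j^\circ,j)=1-o(1)$, and a partition $B_1,\dots,B_k$ with $(U'K_n)(j,B_j)=1-o(1)$. Therefore
$$P_{x_j^\circ}(B_j)=1-o(1),\quad\text{and every }P_x\text{ is within }o(1)\text{ of a mixture of the }P_{x_j^\circ}.\tag{5}$$

Fix a constant integer $m\ge1$ with $(1-\kappa)^m\le1/8$, and put $T=n-m$. Let $G_j$ be the set of values of $X_T$ from which the chain ends in $B_j$ with probability above $1/2$. These sets are disjoint. Define the *defect*
$$d_j(x)=1-P_{x,T}(G_j)\le2P_x(B_j^c).\tag{6}$$
Let $x_j$ minimize $d_j(\cdot)$, and put
$$d_j=d_j(x_j),\qquad\bar d=\sum_jd_j,\qquad V_{j,t}=P_{x_j,t},\qquad W_t=\sum_jV_{j,t}.$$
Write $V_j=V_{j,n}$ and $W=W_n$. By (5) and (6), $\bar d=o(1)$.

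**Step 2: Differences within a class contract.** I claim that there is a constant $A_0$ such that, with $q_t=p_t+A_0\sqrt{\bar d}$ and $\sigma_u=q_1\cdots q_u$,
$$\Delta(P_{x,u},V_{j,u})\le A\big(\sigma_u+d_j(x)\big)\qquad\text{for all }x,\ j\text{ and }u\le T.\tag{7}$$

Let $g_{i,t}(z)$ be the probability of being in $G_i$ at time $T$, starting from $X_t=z$. Then $\sum_ig_{i,t}\le1$. Fix $j$, a time $1\le t\le T$ and $\gamma\in(0,1]$. Let $\mathcal G=\{z:g_{j,t-1}(z)\ge1-\gamma\}$. Suppose for now that $\mathcal G$ is nonempty, and let $K'$ be the restriction of $K_t$ to the rows in $\mathcal G$.

Suppose $K_t$ satisfies (i). Apply (2) to two rows $K'_z,K'_{z'}$ and the $k-1$ vectors $V_{i,t}$ with $i\ne j$. Bound their maximum from below by using the weights $g_{i,t}$. This gives
$$k+p_t\ge|\max(K'_z,K'_{z'})|-2\gamma+(k-1)-\bar d.$$
So $\eta_1(K')\le p_t+2\gamma+\bar d$.

Suppose $K_t$ satisfies (ii). Draw a label $J$ that equals $j$ with probability proportional to $e^{S(K')}$ and each other index with probability proportional to $1$. If $J=j$, feed $K_t$ an optimal input for $K'$. If $J=i\ne j$, feed it $V_{i,t-1}$. On seeing the output $Y=y$, guess $i$ with probability $g_{i,t}(y)$. This fails with probability at most $\gamma+\bar d$. By the chain rule and Fact 2,
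$$S(K_t)\ge H(J)-H(J|Y)+\Pr(J=j)\,S(K')\ge\log\big(k-1+e^{S(K')}\big)-A\sqrt{\gamma+\bar d}.$$
Thus $e^{S(K')}\le1+f(p_t)+A\sqrt{\gamma+\bar d}$.

In both cases, the Lemma and Fact 4 show that $K'$ multiplies $\Delta$ by at most $q_t+A_0\sqrt\gamma$, for a suitable $A_0$. If this factor exceeds $1$, the statement follows from Fact 3.

By Markov's inequality and $d_j\le d_j(x)$, both $P_{x,t-1}$ and $V_{j,t-1}$ put mass at most $d_j(x)/\gamma$ outside $\mathcal G$. Move that mass to one fixed point of $\mathcal G$. This does not increase $\Delta$, and it changes each vector by at most $2d_j(x)/\gamma$. Writing $\Delta_t=\Delta(P_{x,t},V_{j,t})$, we obtain from Fact 3
$$\Delta_t\le(q_t+A_0\sqrt\gamma)\,\Delta_{t-1}+12\,d_j(x)/\gamma.$$
If $\mathcal G$ is empty, then $d_j(x)\ge\gamma$ and this inequality is trivial.

Iterate the inequality for $t=1,\dots,u$, choosing $\gamma=(u-t+1)^{-4}$ at time $t$. For large $n$ we have $a\le q_t\le b'$, where $b'=(1+b)/2$. Both $\prod_i(1+A_0/(ai^2))$ and $\sum_ii^4(b')^{i-1}$ converge, and (7) follows.

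Taking $x=x_j^\circ$ and $u=T$ in (7) gives $|P_{x_j^\circ}-V_j|=o(1)$. Hence (5) also holds with $V_j$ in place of $P_{x_j^\circ}$.

**Step 3: All mass is absorbed by the classes.** For large $n$ and all $t$,
$$|\max_jV_{j,t}|\ge\sum_jV_j(B_j)\ge k-\kappa.$$
Apply (2) to $RK_t,V_{1,t},\dots,V_{k,t}$, where $R$ is any distribution. It shows that the positive part of $RK_t-\max_jV_{j,t}$ has mass at most $1-\kappa$. Rescale and iterate, using $W_{t-1}K_t=W_t$. For every vector $R\ge0$ at time $u$ and every $u\le v\le n$, we get a vector $R'\ge0$ with
$$RK_{u+1}\cdots K_v\le\frac{|R|}{\kappa}W_v+R',\qquad|R'|\le(1-\kappa)^{v-u}|R|.\tag{8}$$

**Step 4: A reference vector.** Let $Q$ be the distribution that Fact 1 provides for $K_n$. Put $\sigma=\sigma_n$ and
$$\mu=\sum_j(1-d_j)V_j+\sigma Q.$$
Then $|\mu|=k-\bar d+\sigma$, and $\mu\ge W/2$ for large $n$. I claim that
$$D(P_x\|\mu)\le A\sigma\qquad\text{for every }x.\tag{9}$$

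Fix $x$. Put $\Gamma=2+1/\kappa$ and $Y_+=\{y:P_x(y)>2\Gamma W(y)\}$. Off $Y_+$ we have $P_x\le4\Gamma\mu$. Suppose that $P_x\le\Gamma W+RK_n$ for some $R\ge0$ of mass $r$. Then $P_x\le2RK_n$ on $Y_+$. Hence $P_x(Y_+)\le2r$ and
$$\sum_{Y_+}P_x\log\frac{P_x}{\mu}\le D(2RK_n\|\sigma Q)+\sigma\le2r\Big(c+\log\frac{2r}{\sigma}\Big)+\sigma.\tag{10}$$
The first inequality holds because the negative terms of $D(2RK_n\|\sigma Q)$ sum to at least $-\sigma$. The second follows from the convexity of $D$.

We distinguish two cases, using a small constant $d_*\in(0,1/2]$ that is chosen below.

*Case 1: $d:=d_j(x)\le d_*$ for some $j$.* Put $\delta=d+\sigma_T$, which is less than $1$ for large $n$. Let $u$ be the least index with $\sigma_u\le\delta$. Then $1\le u\le T$.

By (7) and Fact 3, the positive part of $P_{x,u}-2V_{j,u}$ has mass at most $\min\{1,A\delta\}$. Apply (8) to it with $v=n-1$. We obtain $P_x\le\Gamma W+RK_n$ with $r\le A\delta(1-\kappa)^{n-u}$. Moreover $\delta<\sigma_{u-1}\le a^{-(n-u+1)}\sigma$, so $\log(2r/\sigma)\le A(n-u+1)$. Since $\sigma\le\delta$, the right side of (10) is at most $A\delta$.

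For the other values of $y$, we use the inequality
$$\xi\log(\xi/z)\le\xi-v+A\,\phi(\xi,v)\qquad(0\le v\le z,\quad0\le\xi\le4\Gamma z).\tag{11}$$
If $\xi\le2v$, it follows from $\log(\xi/v)\le\xi/v-1$. If $\xi>2v$, it follows from $\xi\le6\phi(\xi,v)$.

For $\Lambda\ge1$, let $Y_-=\{y:P_x(y)+V_j(y)\le W(y)/(2\Lambda)\}$. This set is disjoint from $Y_+$. Apply (11) with $\xi=P_x(y)$ and $v=(1-d_j)V_j(y)$. Take $z=\mu(y)/\Lambda$ on $Y_-$ and $z=\mu(y)$ outside $Y_-\cup Y_+$. On $Y_+$ we have $\xi-v\ge0$, so the terms $\xi-v$ outside $Y_+$ sum to at most $d_j\le\delta$. By (7) and Fact 3, the terms $\phi(\xi,v)$ sum to at most $A\delta$. Together with (10), this gives
$$D(P_x\|\mu)\le A_1\delta-P_x(Y_-)\log\Lambda,\tag{12}$$
where $A_1$ depends on neither $\Lambda$ nor $d_*$. Fix $\Lambda=\exp(4A_1)$.

It remains to show that the last term of (12) compensates for the defect. By (7), $|P_x-V_j|\le A\sqrt\delta$. Therefore
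$$W(B_j^c\setminus Y_-)\le2\Lambda\,(P_x+V_j)(B_j^c)\le2\Lambda\big(A\sqrt\delta+o(1)\big).$$
Choose $d_*$ so small that this is at most $\kappa/8$ for large $n$.

Restrict $P_{x,T}$ to $G_j^c$ and pass it through the last $m$ links. The result is a vector $R^*\le P_x$ of mass $d$. By the definition of $G_j$, we have $R^*(B_j^c)\ge d/2$. By (8) and the choice of $m$, we have $R^*(B_j^c\setminus Y_-)\le d/8+d/8$. Hence $P_x(Y_-)\ge d/4$, and (12) yields
$$D(P_x\|\mu)\le A_1(\delta-d)=A_1\sigma_T\le A_1a^{-m}\sigma.$$

*Case 2: $d_j(x)>d_*$ for all $j$.* By (6), $P_x(B_j)<1-d_*/2$ for all $j$. So, for large $n$, the mixture of the $V_j$ that approximates $P_x$ has all its weights below $\lambda=1-d_*/3$. Since $\bar d=o(1)$, the positive part $(P_x-\lambda\mu)_+$ has mass $o(1)$.

Apply (8) from time $0$ to time $n-1$. It gives $P_x\le\Gamma W+RK_n$ with $r\le(1-\kappa)^{n-1}$. Since $a^n\le\sigma\le(b')^n$, both $P_x(Y_+)$ and the right side of (10) are at most $o(1)$. Off $Y_+$,
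$$P_x\log\frac{P_x}{\lambda\mu}\le\frac{4\Gamma}{\lambda}\,(P_x-\lambda\mu)_+.$$
So $D(P_x\|\mu)\le\log\lambda+o(1)$, which is negative for large $n$. This proves (9).

**Step 5: Conclusion.** By Fact 1 and (9),
$$\log k<S(K_1\cdots K_n)\le\log(k-\bar d+\sigma)+A\sigma\le\log k-\bar d/k+A\sigma.$$
Hence $\bar d\le A\sigma\le A(b')^n$. It follows that
$$\sigma\le p_1\cdots p_n\exp\big(nA_0\sqrt{\bar d}/a\big)\le A\,p_1\cdots p_n,$$
which proves the upper bound.

*Measurable variables.* Fix finitely many interventions on $X_0$, a finite partition of the values of $X_n$, and $\varepsilon>0$. Work backwards through the mediators. Partition each into finitely many measurable cells on which the distribution of the next cell varies by at most $\varepsilon$, and choose a representative in each cell. The resulting finite links satisfy the same hypotheses. Their product is within $n\varepsilon$ of the original mechanism, restricted to the chosen interventions and partition. Apply the finite case and let $\varepsilon\to0$. $\square$

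### Proof of Theorem 5

*Lower bound.* Take $M$ disjoint boxes $A_1^x\times\dots\times A_w^x$, indexed by the values $x$ of the cause. For each $i$, the sets $A_i^x$ cut $[0,1]$ into finitely many cells. Given $x$, let the $i$-th variable report the cell of a uniform point of $A_i^x$. Its specificity is at most $\log v_i$, by Fact 1 with $\mu$ the vector of cell measures. The $w$ reports determine $x$, so each later layer can recover $x$ and repeat the procedure. Reports that fit no box are treated as one fixed value of $x$. The resulting network has specificity $\log M$.

*Upper bound.* Regard each layer as one variable. By Fact 1 with a product distribution, each link of the resulting chain has specificity at most $\sum_i\log v_i$. By Theorem 4(i), it therefore suffices to show that $\eta_M$ is bounded away from $1$ on all such links.

Suppose it is not. Then there is a sequence of links, each with $M+1$ rows $P_1^x\otimes\dots\otimes P_w^x$, whose pairwise overlaps tend to zero. Here the overlap of $P$ and $P'$ is $|\min(P,P')|$. The overlap of two product distributions is at least the product of the overlaps of their factors. So, along a subsequence, each pair $\{x,x'\}$ has a fixed index $i=i(x,x')$ for which the overlap of $P_i^x$ and $P_i^{x'}$ tends to zero.

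Let $A_i^x$ be the set of values at which $P_i^x>P_i^{x'}$ for every $x'$ with $i(x,x')=i$. Then $P_i^x(A_i^x)\to1$, and $A_i^x\cap A_i^{x'}=\emptyset$ for $i=i(x,x')$. Let $Q_i$ be the distribution that Fact 1 provides for the $i$-th mechanism, and let $h$ be the binary entropy function. The log-sum inequality gives
$$\log v_i\ge D(P_i^x\|Q_i)\ge P_i^x(A_i^x)\log\frac1{Q_i(A_i^x)}-h\big(P_i^x(A_i^x)\big).$$
Thus $\liminf Q_i(A_i^x)\ge1/v_i$.

For each $i$, the sets $A_i^x$ generate $2^{M+1}$ cells, some of them empty. Pass to a further subsequence along which the $Q_i$-probabilities of these cells converge. Lay out half-open intervals of the limiting lengths in $[0,1)$. Their unions form $M+1$ disjoint boxes with sides of measure at least $1/v_i$. This contradicts the definition of $M$.

*Formula (3).* Put $k=\lfloor v_1\rfloor$ and $l=\lfloor v_2\rfloor$. A point of $[0,1]$ lies in the first side of at most $l$ boxes, since the second sides of these boxes are disjoint. Integration gives $M\le v_1l$, and symmetrically $M\le v_2k$.

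Conversely, let $m$ be the right side of (3), so that $m\ge kl$. Identify $\mathbb Z_m$ with $m$ equal intervals, and consider the boxes
$$\big(x+\{0,1,\dots,l-1\}\big)\times\big(x+\{0,l,\dots,(k-1)l\}\big),\qquad x\in\mathbb Z_m.$$
Their sides have measures $l/m\ge1/v_1$ and $k/m\ge1/v_2$. If the boxes $x$ and $x'$ meet, then $x-x'\equiv i\equiv jl\pmod m$ with $|i|<l$ and $|j|<k$. Since $|jl-i|<m$, we have $i=jl$. Hence $i=0$ and $x=x'$. $\square$
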